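\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem,booktabs}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vare}{\varepsilon}
\newcommand{\bone}{\boldsymbol{1}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\distr}{\stackrel{\mathcal{D}}{\longrightarrow}}
\newcommand{\distrf}{\stackrel{\mathcal{D}_{\mathrm f}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
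\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large On all possible simultaneous limits for aggregation of randomized INAR(1) processes, their domains of attraction, and exact rates under fast growth}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We aggregate, over time and over copies, $N_n\to\infty$ independent stationary INAR(1) processes with a random thinning parameter $\alpha\in(0,1)$. The innovations have finite positive variance, and each copy is centered by its conditional mean. With no assumption on the law of $\alpha$, on the growth of $N_n$ or on the scaling, we determine all non-zero limits as the time scale $n$ tends to infinity. They form four families, and the convergence is always functional. When $N_{n+1}/N_n\to1$, we give a necessary and sufficient condition for convergence to each possible limit. For Poisson innovations and a mixing density $\psi(x)(1-x)^\beta$ with $\psi(1-)\in(0,\infty)$, we obtain the exact range of validity of two limit theorems of Barczy, Ned\'enyi and Pap, and cover their open case $\beta>0$. In that setting, if $\beta\in(-1,1)$, $N_n/n^{1+\beta}\to\infty$ and $\psi$ satisfies a Dini-type condition, we also find the exact order of the Kolmogorov distance to the limit at time $1$.
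\end{abstract}

\section{Introduction and main results}

Sums of independent autoregressions with random coefficients have served as a model for long memory since the work of Robinson \cite{Rob} and Granger \cite{Gra}. Pilipauskait\.e and Surgailis \cite{PilSur} let the number $N$ of AR(1) copies and the time scale $n$ grow together. For a mixing density that behaves like a power at the unit root, they found different limits under slow, intermediate and fast growth of $N$. Pilipauskait\.e et al.\ \cite{PilSkoSur} treated innovations with infinite variance. A similar trichotomy occurs in network traffic models, see Mikosch et al.\ \cite{Mik} and Leipus et al.\ \cite{LeiPilSur}.

For randomized integer-valued autoregressive processes of order 1 (INAR(1) processes), iterated limits were found by Barczy et al.\ \cite{BNP17} and by Ned\'enyi and Pap \cite{NedPap}. Simultaneous limits were then obtained by Barczy et al.\ \cite{BNP21} in a part of the fast regime.

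These limit theorems start from a power law and deduce convergence. The present paper goes mainly in the opposite direction. We assume only that some limit exists, and deduce what it can be and what the mixing distribution must look like. We also determine how fast the convergence in \cite{BNP21} is. We know of no earlier result of either kind for INAR(1) or AR(1) aggregation.

Let $\ZZ_+$, $\NN$ and $\RR_+$ be the sets of non-negative integers, positive integers and non-negative reals. Convergence of finite dimensional distributions is denoted by $\distrf$. Convergence in distribution is denoted by $\distr$; for processes it refers to the Skorokhod space $D(\RR_+,\RR)$. The class of functions regularly varying at infinity with index $-b$ is $\RV_{-b}$. We write $x_n\asymp y_n$ if $x_n/y_n$ is eventually bounded away from $0$ and $\infty$.

Let $\alpha$ be a random variable with an arbitrary distribution on $(0,1)$, called the mixing distribution. Given $\alpha$, let $(X_k)_{k\in\ZZ_+}$ be the strictly stationary solution of
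\[
 X_k=\sum_{l=1}^{X_{k-1}}\xi_{k,l}+\vare_k,\qquad k\in\NN .
\]
Here, given $\alpha$, the variables $X_0,\xi_{k,l},\vare_k$ are independent, and the $\xi_{k,l}$ are Bernoulli with mean $\alpha$. The innovations $\vare_k$ have a common law on $\ZZ_+$ that does not depend on $\alpha$. \emph{Throughout, this law has mean $\lambda$ and variance $\sigma^2\in(0,\infty)$.} For independent copies $(\alpha^{(j)},X^{(j)})$, $j\in\NN$, of $(\alpha,X)$, put
\[
 S^{(N,n)}_t:=\sum_{j=1}^N\sum_{k=1}^{\lfloor nt\rfloor}\Bigl(X^{(j)}_k-\frac{\lambda}{1-\alpha^{(j)}}\Bigr),\qquad t\in\RR_+ .
\]
\emph{Throughout, $(N_n)$ is a sequence of positive integers tending to infinity}, and $(A_n)$ is a sequence of positive numbers.

In \cite{BNP21} the innovations are Poisson and $\alpha$ has a density
\begin{equation}\label{dens}
 \psi(x)(1-x)^\beta,\quad x\in(0,1),\qquad\text{where }\beta>-1\text{ and }\lim_{x\uparrow1}\psi(x)=\psi_1\in(0,\infty).
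\end{equation}
Theorem 1.1 of that paper says that if $\beta\in(-1,0)$ and $N_n^{-\beta/(1+\beta)}/n\to\infty$, then
\begin{equation}\label{old1}
 n^{-1}N_n^{-\frac1{2(1+\beta)}}S^{(N_n,n)}\distrf(V_{2(1+\beta)}t)_{t\in\RR_+},
\end{equation}
where $\EE\ee^{\ii\theta V_{2(1+\beta)}}=\exp\{-\psi_1\frac{\Gamma(-\beta)}{1+\beta}(\lambda\theta^2/2)^{1+\beta}\}$. Its Theorem 1.2 says that if $\beta=0$ and $(\log N_n)^2/n\to\infty$, then
\begin{equation}\label{old2}
 n^{-1}(N_n\log N_n)^{-\frac12}S^{(N_n,n)}\distrf(\sqrt{\lambda\psi_1}\,Zt)_{t\in\RR_+},
\end{equation}
where $Z$ is standard normal. The case $\beta>0$ is left open there.

To describe the limits, define for $t\in\RR_+$ and $z>0$
\[
 g_t(z):=z\int_0^t\!\!\int_0^t\ee^{-|u-v|/z}\,\dd u\,\dd v=2z^2\bigl(t-z+z\ee^{-t/z}\bigr),\qquad g:=g_1,
\]
and let $\nu_b(\dd z):=bz^{-b-1}\dd z$ on $(0,\infty)$. We use the following objects.
\begin{itemize}
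\item $\cB$ is a standard Brownian motion, and $\cB_H$ is a fractional Brownian motion with variance $t^{2H}$.
\item For $p\in(0,1)$, $U_p$ is a positive stable variable with $\EE\ee^{-sU_p}=\ee^{-\Gamma(1-p)s^p}$.
\item For $b\in(0,2)$ and $\rho>0$, let $(z_i)$ be a Poisson process with intensity $\rho\nu_b$. Given $(z_i)$, the process $\cZ_{b,\rho}$ is centered Gaussian with stationary increments and variance $\sum_ig_t(z_i)$. Up to scaling, this is the intermediate process of \cite{PilSur}.
\end{itemize}
In products such as $\sqrt U\cB$, the factors are independent.

\begin{Thm}\label{class}
Suppose that $A_n^{-1}S^{(N_n,n)}\distrf\cY$ as $n\to\infty$, where $\cY$ is not the zero process. Then $A_n^{-1}S^{(N_n,n)}\distr\cY$, and $\cY$ has the law of one of the processes
\[
 \text{\rm(i) }\sqrt U\,\cB,\qquad\text{\rm(ii) }c\,\cZ_{b,\rho},\qquad\text{\rm(iii) }c\,\cB_H,\qquad\text{\rm(iv) }(\sqrt U\,Zt)_{t\in\RR_+}.
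\]
Here $c,\rho>0$, $b\in(0,2)$, $H\in(\frac12,1)$, and $U$ is non-negative, infinitely divisible and not identically zero. Each of these processes is the limit for some mixing distribution and some $(N_n)$, $(A_n)$. If $N_{n+1}/N_n\to1$, then $U$ is a constant or a constant multiple of some $U_p$.
\end{Thm}

So, however irregular the mixing distribution is, the limit cannot be, for instance, a sum of two independent fractional Brownian motions with different indices. Nor can it be a Brownian motion plus an independent non-zero random line. In contrast, the sum of a L\'evy process and a random line does occur for AR(1) processes with infinite variance \cite[(2.29)]{PilSkoSur}.

The domains of attraction are expressed through the mean lifetime $\zeta:=1/(1-\alpha)$. Put
\[
 G(u):=\PP(\zeta>u),\quad L(u):=\EE\bigl((\lambda\alpha+\sigma^2)\zeta^2\bone_{\{\zeta\leq u\}}\bigr),\quad\rho_n:=N_nG(n),\quad\kappa:=\frac{\lambda+\sigma^2}2 .
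\]
Let $m_n$ be the largest integer $m\in[1,n]$ with $m^2\leq N_nL(m)$; it exists for large $n$. For $b\in(1,2)$, let $C_b:=\int g\,\dd\nu_b=\frac{2b\Gamma(b-1)}{(2-b)(3-b)}$. We also need the following conditions on a positive sequence $(u_n)$:
\begin{equation}\label{line}
\begin{gathered}
 N_n\EE\bigl(\min(\zeta,n)^2\bigr)=o(nu_n),\qquad N_nG(\delta u_n)\to0\ \text{ for all }\delta>0,\\
 N_n\EE\bigl(\zeta\bone_{\{n<\zeta\leq u_n\}}\bigr)\sim u_n .
\end{gathered}
\end{equation}

\begin{Thm}\label{doa}
Consider the following table, where in rows {\rm(b)} and {\rm(e)} the sequence $(u_n)$ is chosen so that $N_nG(u_n)\to1$.
\begin{center}\rm
\begin{tabular}{llll}
\toprule
 &limit $\cY$&condition&$A_n^2$\\
\midrule
(a)&$\cB$&$L$ is slowly varying&$nN_nL(m_n)$\\
(b)&$\sqrt{U_{b/2}}\,\cB$, \ $0<b<2$&$G\in\RV_{-b}$, \ $\rho_n\to0$&$2\kappa nu_n^2$\\
(c)&$\cZ_{b,\rho}$, \ $0<b<2$, $\rho>0$&$G\in\RV_{-b}$, \ $\rho_n\to\rho$&$\kappa n^3$\\
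(d)&$\cB_{(3-b)/2}$, \ $1<b<2$&$G\in\RV_{-b}$, \ $\rho_n\to\infty$&$\kappa C_bn^3\rho_n$\\
(e)&$(\sqrt{U_b}\,Zt)_{t\in\RR_+}$, \ $0<b<1$&$G\in\RV_{-b}$, \ $\rho_n\to\infty$&$\kappa n^2u_n$\\
(f)&$(Zt)_{t\in\RR_+}$&\eqref{line} holds for some $(u_n)$&$\kappa n^2u_n$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the condition implies $A_n^{-1}S^{(N_n,n)}\distr\cY$.

Conversely, if $A_n^{-1}S^{(N_n,n)}\distrf\cY$ for some sequence $(A_n)$, then the condition of the row holds. For this converse, we assume $N_{n+1}/N_n\to1$ in rows {\rm(a)}, {\rm(b)} and {\rm(e)}.

If $G\in\RV_{-1}$, then the condition of row {\rm(f)} is equivalent to $\rho_n\to\infty$.
\end{Thm}

By Theorem \ref{class}, when $N_{n+1}/N_n\to1$ the table contains every non-zero limit up to a constant factor. Under \eqref{dens}, its direct half is the INAR(1) counterpart of \cite[Theorems 2.2 and 2.3]{PilSur}, where the scaling by $N\log(N/n)$ used below also appears. Put $r_n:=N_n/n^{1+\beta}$.

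\begin{Cor}\label{cor}
Let the innovations be Poisson, and assume \eqref{dens}.
\begin{enumerate}
\item[\rm(i)] For $\beta\in(-1,0)$, \eqref{old1} holds if and only if $r_n\to\infty$.
\item[\rm(ii)] For $\beta=0$, \eqref{old2} holds if and only if $\log n/\log N_n\to0$. With $\log r_n$ in place of $\log N_n$, it holds whenever $r_n\to\infty$.
\item[\rm(iii)] For $\beta\in(0,1)$, row {\rm(b)}, {\rm(c)} or {\rm(d)} applies, with $b=1+\beta$, according as $r_n$ tends to $0$, to a positive number or to $\infty$. For $\beta\geq1$, row {\rm(a)} applies to every $(N_n)$.
\end{enumerate}
\end{Cor}

Next we turn to the speed of convergence. Given $A_n$ and a random variable $Y$, let
\[
 \Delta_n:=\sup_{x\in\RR}\bigl|\PP(A_n^{-1}S_1^{(N_n,n)}\leq x)-\PP(Y\leq x)\bigr| .
\]

\begin{Thm}\label{rate}
Let the innovations be Poisson, let \eqref{dens} hold with $\beta\in(-1,1)$, and let $r_n\to\infty$. Assume that
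\begin{equation}\label{dini}
 \int_0^1|\psi(x)-\psi_1|(1-x)^{\beta-1}\,\dd x<\infty .
\end{equation}
\begin{enumerate}
\item[\rm(i)] If $\beta<0$, $A_n=nN_n^{1/(2(1+\beta))}$ and $Y=V_{2(1+\beta)}$, then
\[
 \Delta_n\asymp N_n^{-1}+r_n^{\beta/(1+\beta)} .
\]
\item[\rm(ii)] If $\beta=0$, $A_n^2=\lambda\psi_1n^2N_n\ell_n$ with $\ell_n\sim\log r_n$, and $Y=Z$, then
\[
 \Delta_n\asymp\frac{1+|\ell_n-\log r_n-\log\log r_n|}{\log r_n}.
\]
\item[\rm(iii)] If $\beta>0$, $A_n^2=\Var S_1^{(N_n,n)}$ and $Y=Z$, then
\[
 \Delta_n\asymp r_n^{-\beta}+(nr_n)^{-1/2}.
\]
\end{enumerate}
\end{Thm}

Condition \eqref{dini} holds for all Beta distributions, and it is automatic when $\beta>0$.

Theorems \ref{class} and \ref{doa} rest on a reduction to a random measure. Put $h_t:=g_t/g$, extended continuously to $[0,\infty]$ by $h_t(0)=t$ and $h_t(\infty)=t^2$. For a finite measure $\Lambda$ on $[0,\infty]$, write $\Lambda(f):=\int f\,\dd\Lambda$ and $|\Lambda|:=\Lambda(1)$. Let $Q_\Lambda$ be the law of the continuous centered Gaussian process with stationary increments and variance $\Lambda(h_t)$. A point mass at $0$ gives a Brownian motion, one at $\infty$ a random line, and one in between an integrated Ornstein--Uhlenbeck process. With $\chi(a):=(\lambda a+\sigma^2)/2$ and $\zeta^{(j)}:=1/(1-\alpha^{(j)})$, define
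\[
 \Lambda_n:=\frac{n^3}{A_n^2}\sum_{j=1}^{N_n}\chi(\alpha^{(j)})\,g(\zeta^{(j)}/n)\,\delta_{\zeta^{(j)}/n}.
\]
Finite measures carry the weak topology.

\begin{Pro}\label{red}
The finite dimensional distributions of $A_n^{-1}S^{(N_n,n)}$ converge if and only if $\Lambda_n\distr\Lambda$ for some random finite measure $\Lambda$ on $[0,\infty]$. In that case $A_n^{-1}S^{(N_n,n)}$ converges in $D(\RR_+,\RR)$ to the law $\EE Q_\Lambda$. This law determines the law of $\Lambda$.
\end{Pro}

\begin{Rem}
For $\beta=0$, the convergence of types theorem shows that $\Delta_n\to0$ forces $\ell_n\sim\log r_n$. So, under the assumptions of Theorem \ref{rate}, no scaling gives a better rate than $1/\log r_n$, and $\ell_n=\log r_n+\log\log r_n$ attains it. When \eqref{old2} holds, its scaling gives the rate $(1+|\log n-\log\log N_n|)/\log N_n$. We do not treat rates under slow or intermediate growth, or for $\beta\geq1$.
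\proofend
\end{Rem}

\begin{Rem}
The assumption $N_{n+1}/N_n\to1$ cannot be removed from the converse in rows (a), (b) and (e). Indeed, apply the construction at the end of the proof of Theorem \ref{class}. For $U=U_p$ it gives a function $G$ that is constant on intervals $[x,Kx]$ with $x$ and $K$ arbitrarily large. For $U=1$ it gives a function $L$ that jumps by unbounded factors.
\proofend
\end{Rem}

All the results above are proved in Section \ref{Proofs}, starting with Proposition \ref{red}. Appendix \ref{AppA} gives variance estimates and a central limit theorem that are uniform in the thinning parameters. Appendix \ref{AppB} contains what we need about regular variation.

\section{Proofs}\label{Proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. We have $\sigma^2/2\leq\chi\leq\kappa=\chi(1)$, and
\begin{equation}\label{g}
 c\min(z,z^2)\leq g(z)\leq\min(z,2z^2),\qquad g(z)\sim2z^2\ \ (z\downarrow0),\qquad g(z)\sim z\ \ (z\to\infty).
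\end{equation}
Moreover, $g_t(z)=t^3g(z/t)$. Since $g_t/t$ increases and $g_t/t^2$ decreases in $t$, we have $h_t\leq\max(t,t^2)$. By Kolmogorov's criterion, $Q_\Lambda$ is therefore well defined and depends continuously on $\Lambda$.

\medskip
\noindent{\bf Proof of Proposition \ref{red}.}
\emph{Step 1: deterministic parameters.} Replace the $\alpha^{(j)}$ by numbers $a_{n,j}\in(0,1)$ such that $\Lambda_n\to\Lambda$. By stationarity and Lemma \ref{var}, the variance of $A_n^{-1}(S_t^{(N_n,n)}-S_{t'}^{(N_n,n)})$ tends to $\Lambda(h_{|t-t'|})$. Hence the covariances converge, and by Lemma \ref{clt} the finite dimensional distributions converge to those of $Q_\Lambda$.

For tightness, put $\Sigma_k:=S_1^{(N_n,k)}$ and $s_k^2:=\Var\Sigma_k$. By \eqref{cohort}, the increments of $(\Sigma_k)$ are non-decreasing functions of independent random variables, so they are associated. For centered, square integrable, associated summands, Newman and Wright \cite{NewWri} proved that
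\[
 \PP\Bigl(\max_{k\leq p}|\Sigma_k|\geq ys_p\Bigr)\leq2\PP\bigl(|\Sigma_p|\geq(y-\sqrt2)s_p\bigr),\qquad y>0.
\]
Take $p=\lceil n\delta\rceil$ with $\delta\in(0,1)$. Then $s_p^2/A_n^2\to\Lambda(h_\delta)\leq\delta|\Lambda|$. By Lemma \ref{clt}, for $x>0$ and small $\delta$,
\[
 \limsup_{n\to\infty}\frac1\delta\PP\Bigl(\max_{k\leq p}|\Sigma_k|\geq xA_n\Bigr)\leq\frac2\delta\PP\Bigl(|Z|\geq\frac{x}{\sqrt{\delta(|\Lambda|+1)}}-\sqrt2\Bigr).
\]
The right hand side tends to $0$ as $\delta\downarrow0$. By stationarity, this controls the uniform modulus of continuity on bounded intervals. Thus the processes converge to $Q_\Lambda$ in $D(\RR_+,\RR)$.

\emph{Step 2: random parameters.} Step 1 also holds along subsequences, and the sets $\{\Lambda:|\Lambda|\leq K\}$ are compact. So for every bounded continuous $F$ on $D(\RR_+,\RR)$,
\[
 \EE\bigl(F(A_n^{-1}S^{(N_n,n)})\,\big|\,\alpha^{(1)},\dots,\alpha^{(N_n)}\bigr)-\int F\,\dd Q_{\Lambda_n}\to0
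\]
uniformly on $\{|\Lambda_n|\leq K\}$. Hence $\Lambda_n\distr\Lambda$ implies convergence to $\EE Q_\Lambda$.

\emph{Step 3: identification.} Let $\cY$ have conditional law $Q_\Lambda$ given $\Lambda$, and let $\Lambda^\circ$ be the restriction of $\Lambda$ to $[0,\infty)$. Under $Q_{\delta_z}$ with $z<\infty$, the variance of $\cY_R/R$ tends to $0$ as $R\to\infty$. So does the covariance of two increments of fixed lengths at distance $R$. By dominated convergence, the conditional variance of
\[
 c_0\cY_R/R+\sum_{l=1}^mc_l(\cY_{lR+t_l}-\cY_{lR})
\]
tends to $(c_0+\sum_lc_lt_l)^2\Lambda(\{\infty\})+\sum_lc_l^2\Lambda^\circ(h_{t_l})$.

Taking characteristic functions, we see that the law of $\cY$ determines the joint Laplace transform of $\Lambda(\{\infty\}),\Lambda^\circ(h_{t_1}),\dots,\Lambda^\circ(h_{t_m})$. Further,
\[
 \frac{\dd^2}{\dd t^2}\Lambda^\circ(h_t)=\int_{(0,\infty)}\ee^{-t/z}\frac{2z}{g(z)}\,\Lambda(\dd z),\qquad t>0,
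\]
determines $\Lambda$ on $(0,\infty)$, and then $\Lambda^\circ(h_1)$ determines $\Lambda(\{0\})$. So the map sending $\Lambda$ to $\Lambda(\{\infty\})$ and the values $\Lambda^\circ(h_t)$ at rational $t$ is an injective Borel map between Polish spaces. Therefore the law of $\Lambda$ is determined.

\emph{Step 4: the converse.} Let $s_n^2$ now be the conditional variance of $S_1^{(N_n,n)}$ given the $\alpha^{(j)}$. Lemma \ref{clt} holds for every array of parameters, so
\[
 \PP(|S_1^{(N_n,n)}|\geq KA_n)\geq\bigl(\PP(|Z|\geq1)-o(1)\bigr)\PP(s_n\geq KA_n).
\]
By Lemma \ref{var}, $s_n^2/(A_n^2|\Lambda_n|)\to1$ uniformly. So if the finite dimensional distributions converge, then $(\Lambda_n)$ is tight. By Steps 2 and 3, all its limit points have the same law.
\proofend

\medskip
The measure $\Lambda_n$ is a sum of $N_n$ independent copies of $W_n\delta_{\zeta/n}$, where
\[
 W_n:=\eta_n\chi(\alpha)g(\zeta/n),\qquad\eta_n:=n^3/A_n^2 .
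\]
On the compact square $[0,\infty]^2$, with coordinates $(z,w)$, define the finite measure
\[
 M_n(\cdot):=N_n\EE\bigl((1-\ee^{-W_n})\bone_{\{(\zeta/n,W_n)\in\,\cdot\,\}}\bigr).
\]
The following is a form of the classical criterion for null arrays.

\begin{Lem}\label{M}
The sequence $(\Lambda_n)$ converges in distribution if and only if $M_n\to M$ weakly for some $M$ with $M\{w=\infty\}=0$. The limit is then
\[
 \Lambda=M(\,\cdot\times\{0\})+\sum_iw_i\delta_{z_i},
\]
where $(z_i,w_i)$ is a Poisson process with intensity $(1-\ee^{-w})^{-1}M(\dd z,\dd w)$ on $\{w>0\}$. The law of $\Lambda$ determines $M$.
\end{Lem}

\noindent{\bf Proof.}
For a continuous $f>0$ on $[0,\infty]$, we have $\EE\ee^{-\Lambda_n(f)}=(1-I_n(f)/N_n)^{N_n}$, where
\begin{equation}\label{In}
 I_n(f):=N_n\EE\bigl(1-\ee^{-W_nf(\zeta/n)}\bigr)=\int\frac{1-\ee^{-wf(z)}}{1-\ee^{-w}}\,\dd M_n .
\end{equation}
The integrand extends continuously to $[0,\infty]^2$, with the values $f(z)$ at $w=0$ and $1$ at $w=\infty$. This proves sufficiency and gives the form of $\Lambda$.

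If $\Lambda_n\distr\Lambda$, then $|M_n|=I_n(1)$ is bounded. Every limit point $M$ represents $-\log\EE\ee^{-\Lambda(f)}$ as in \eqref{In}. Letting $f\downarrow0$ through constants gives $M\{w=\infty\}=0$. The canonical representation of an infinitely divisible random measure is unique \cite[Chapter 3]{Kal}, so $M$ is unique.
\proofend

\medskip
We shall repeatedly use the identity
\begin{equation}\label{id}
 \frac{2n\chi(\alpha)\zeta^2}{A_n^2}=(1-\ee^{-W_n})\,\gamma(\zeta/n,W_n),\qquad\gamma(z,w):=\frac{2z^2}{g(z)}\cdot\frac{w}{1-\ee^{-w}} .
\end{equation}
The function $\gamma$ is positive and continuous on $[0,\infty)^2$, and $\gamma(0,0)=1$.

\medskip
\noindent{\bf Proof of the direct part of Theorem \ref{doa}, and of the statements on row (f).}
By Proposition \ref{red}, it is enough to find the limit of $M_n$ or of $I_n(f)$.

\emph{Row (a).} We have $m_n\to\infty$ and $A_n^2\geq nm_n^2$. Fix $\delta\in(0,1)$. On $\{\zeta\leq\delta m_n\}$, the point $(\zeta/n,W_n)$ lies in $[0,\delta]\times[0,2\kappa\delta^2]$. On this event, $N_n$ times the expectation of the left hand side of \eqref{id} equals $L(\delta m_n)/L(m_n)$, which tends to $1$.

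It remains to show that $\{\zeta>\delta m_n\}$ contributes $o(1)$ to $M_n$. If $m_n<n$, then $N_nL(m_n)\leq(m_n+1)^2$, so the contribution is at most $4m_n^2G(\delta m_n)/L(m_n)$. If $m_n=n$, it is at most $\kappa n\EE(\zeta\bone_{\{\zeta>\delta n\}})/L(n)$. Both bounds tend to $0$ by Lemma \ref{rv}(ii). As $\delta$ is arbitrary, $M_n\to\delta_{(0,0)}$, that is, $\Lambda=\delta_0$.

\emph{Rows (b) and (e).} Put $x:=\zeta/u_n$. Then $u_n\to\infty$, and $N_n\PP(x\in\cdot)\to\nu_b$ vaguely on $(0,\infty)$.

In row (b) we have $u_n=o(n)$ and $W_n\leq x^2$. Also $W_nf(\zeta/n)\to f(0)x^2$ uniformly for $x$ in compact subsets of $(0,\infty)$. By Lemma \ref{rv}(i), the events $\{x\leq\delta\}$ and $\{x>K\}$ asymptotically contribute at most $C\delta^{2-b}$ and $K^{-b}$ to $I_n(f)$. Hence
\[
 I_n(f)\to\int\bigl(1-\ee^{-f(0)x^2}\bigr)\nu_b(\dd x)=\Gamma(1-b/2)f(0)^{b/2},
\]
so $\Lambda=U_{b/2}\delta_0$.

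In row (e) we have $n=o(u_n)$, $W_n\leq x$ and $W_nf(\zeta/n)\to f(\infty)x$. The same argument gives $I_n(f)\to\Gamma(1-b)f(\infty)^b$, so $\Lambda=U_b\delta_\infty$.

\emph{Rows (c) and (d).} Put $x:=\zeta/n$, so that $\PP(x\in\cdot)/G(n)\to\nu_b$ vaguely. In row (c), $W_n=\chi(\alpha)g(x)/\kappa$. The same truncation gives $I_n(f)\to\rho\int(1-\ee^{-fg})\,\dd\nu_b$. Thus $\Lambda=\sum_ig(z_i)\delta_{z_i}$, with $(z_i)$ as in the definition of $\cZ_{b,\rho}$.

In row (d), $W_n=\chi(\alpha)g(x)/(\kappa C_b\rho_n)$. By Lemma \ref{rv}(i), the two tails contribute at most $C\delta^{2-b}$ and $CK^{1-b}$. So $I_n(f)\to C_b^{-1}\int fg\,\dd\nu_b$. The limit $\Lambda$ is deterministic, and $\Lambda(h_t)=C_b^{-1}\int g_t\,\dd\nu_b=t^{3-b}$.

\emph{Row (f), in both directions.} Write $A_n^2=\kappa n^2u_n$. We show that \eqref{line} is equivalent to $M_n\to\delta_{(\infty,0)}$. By \eqref{g},
\begin{equation}\label{Wf}
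 W_n\leq\zeta/u_n,\qquad W_n\geq c\zeta/u_n\ \text{ on }\{\zeta>n\}.
\end{equation}
Each of the two statements implies $n=o(u_n)$. Indeed, suppose that $u_n\leq Kn$ along a subsequence. Then $W_n\geq c/K$ on $\{\zeta>n\}$, which excludes $M_n\to\delta_{(\infty,0)}$. Also $N_n\EE(\zeta\bone_{\{n<\zeta\leq u_n\}})\leq KN_nnG(n)$, so the first and third conditions in \eqref{line} contradict each other. We may therefore assume that $n=o(u_n)$.

Fix $K\geq1$. On $\{\zeta\leq Kn\}$ we have $1-\ee^{-W_n}\asymp\min(\zeta,n)^2/(nu_n)$, with constants depending on $K$. On $\{\zeta>Kn\}$ we have $1-\ee^{-W_n}\geq cKn/u_n$ for large $n$, with $c$ independent of $K$. So the first condition in \eqref{line} implies that $M_n\{z\leq K\}\to0$ for all $K$. The converse holds when $|M_n|$ is bounded.

By \eqref{Wf}, the second condition is equivalent to $M_n\{w>\delta\}\to0$ for all $\delta>0$.

When the first two conditions hold, the complement of $\{n<\zeta\leq u_n\}$ contributes $o(1)$ to $M_n$. On this event itself, the ratio of $\zeta/u_n$ to $1-\ee^{-W_n}$ is bounded above and below, and tends to $1$ as $(\zeta/n,W_n)\to(\infty,0)$. So the third condition is then equivalent to $|M_n|\to1$. This proves the equivalence.

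Next, \eqref{line} gives $u_n(1+o(1))\leq\delta u_n\rho_n+u_nN_nG(\delta u_n)$ for every $\delta>0$, and hence $\rho_n\to\infty$. Conversely, let $G\in\RV_{-1}$ and $\rho_n\to\infty$. For $K>1$, as $u\to\infty$,
\begin{equation}\label{rv1}
 \EE(\zeta\bone_{\{u<\zeta\leq Ku\}})\sim uG(u)\log K,\qquad\EE(\min(\zeta,u)^2)\sim2u^2G(u).
\end{equation}
Put $u_n:=\sup\{u>n:N_n\EE(\zeta\bone_{\{n<\zeta\leq u\}})\geq u\}$. For large $n$ this is finite, and $u_n/n\to\infty$ by \eqref{rv1}. By monotonicity, the defining inequality is an equality at $u_n$. Applying \eqref{rv1} at $u=n$ and at $u=u_n/K$, with $K$ arbitrary, gives $N_nnG(n)=o(u_n)$ and $N_nG(u_n)\to0$. Thus \eqref{line} holds.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{class}.}
By Proposition \ref{red} and Lemma \ref{M}, the convergence is functional and $M_n\to M$, where $M\neq0$ and $M\{w=\infty\}=0$. Note that $\cY_1$ is symmetric and non-degenerate. So, by the convergence of types theorem, whenever the condition of a row of Theorem \ref{doa} holds, $\cY$ is a positive multiple of the limit in that row.

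\emph{Case 1: $M\{0<z<\infty\}>0$.} Uniformly for $\zeta/n$ in compact subsets of $(0,\infty)$, we have $W_n=(\kappa+o(1))\eta_ng(\zeta/n)$. Let $\eta\in[0,\infty]$ be a limit point of $(\eta_n)$. Then the restriction of $M$ to $\{0<z<\infty\}$ is carried by the curve $w=\kappa\eta g(z)$. These curves are disjoint for different $\eta$, so $\eta_n\to\eta$, and $\eta<\infty$.

Put $c_n:=N_n$ if $\eta>0$, and $c_n:=N_n\eta_n$ if $\eta=0$. Then $c_n\PP(\zeta/n\in\cdot)$ converges vaguely on $(0,\infty)$ to a non-zero Radon measure $\nu$. The $z$-marginal of $M$ on $(0,\infty)$ is $(1-\ee^{-\kappa\eta g})\nu$ if $\eta>0$, and $\kappa g\nu$ if $\eta=0$. By Lemma \ref{rv}(iv), $\nu(\dd z)=Cz^{-b-1}\dd z$.

Since $M$ is finite, \eqref{g} forces $b\in(0,2)$ if $\eta>0$, and $b\in(1,2)$ if $\eta=0$. The same lemma now gives $G\in\RV_{-b}$ and $c_nG(n)\to C/b$. Thus the condition of row (c) holds if $\eta>0$, and that of row (d) holds if $\eta=0$. So $\cY$ is of type (ii) or (iii).

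\emph{Case 2: $M$ is carried by $\{z=0\}\cup\{z=\infty\}$.} We show that it cannot charge both sets. Suppose that $M\{z=\infty\}>0$. Then $\eta_n\to0$. Otherwise, along a subsequence, $W_n\geq cK$ on $\{\zeta>Kn\}$ for all $K\geq1$, and the mass at $z=\infty$ would lie at $w=\infty$.

Suppose that also $\mu:=M\{z=0\}>0$. For each $K>0$, $W_n\to0$ uniformly on $\{\zeta\leq Kn\}$, so \eqref{id} gives
\[
 nN_nL(Kn)/A_n^2\to\mu .
\]
As $L$ is monotone, it is slowly varying. By Lemma \ref{rv}(ii),
\[
 M_n\{z>1\}\leq\frac{\kappa n^2N_n}{A_n^2}\EE(\zeta\bone_{\{\zeta>n\}})=o\Bigl(\frac{nN_nL(n)}{A_n^2}\Bigr)=o(1),
\]
a contradiction. Hence $\Lambda=U\delta_0$ or $\Lambda=U\delta_\infty$ with $U$ infinitely divisible, and $\cY$ is of type (i) or (iv).

\emph{The case $N_{n+1}/N_n\to1$.} Assume that $U$ is not constant, so that its L\'evy measure $\Pi$ is non-zero. By Lemma \ref{M}, $N_n\PP(W_n>x)\to\Pi((x,\infty))$ at all continuity points $x>0$.

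If $\Lambda=U\delta_\infty$, put $u_n:=A_n^2/(\kappa n^2)$. Since $\eta_n\to0$, we have $n=o(u_n)$. Also $W_n\leq\zeta/u_n$, and $W_n\sim\zeta/u_n$ uniformly on $\{\zeta>\delta u_n\}$. Hence
\[
 N_nG(xu_n)\to\Pi((x,\infty)).
\]

If $\Lambda=U\delta_0$, put $u_n:=A_n/\sqrt{2\kappa n}$. Here $\eta_n\to\infty$, since otherwise $W_n\leq C(\zeta/n)^2$ along a subsequence, which would give $\Pi=0$. So $u_n=o(n)$. Further,
\begin{equation}\label{uinf}
 A_n^2/n\to\infty,
\end{equation}
because boundedness of $|M_n|$ forces $W_n\to0$ in probability, while $A_n^2W_n/n\to2\chi(\alpha)\zeta^2$. Thus $u_n\to\infty$. We have $c\min(\zeta^2/u_n^2,\eta_n)\leq W_n\leq\zeta^2/u_n^2$, and $W_n\sim\zeta^2/u_n^2$ uniformly for $\zeta/u_n$ in compact subsets of $(0,\infty)$. Hence
\[
 N_nG(\sqrt x\,u_n)\to\Pi((x,\infty)).
\]

In both cases Lemma \ref{rv}(iii) shows that $G\in\RV_{-b}$ for some $b$, and that $\Pi((x,\infty))$ equals $Cx^{-b}$ or $Cx^{-b/2}$, respectively. As $\int\min(1,x)\,\Pi(\dd x)<\infty$, we get $b\in(0,1)$ in the first case and $b\in(0,2)$ in the second. Comparing $u_n$ with $n$ gives $\rho_n\to\infty$ in the first case and $\rho_n\to0$ in the second. So the condition of row (e) or (b) holds, and $U$ is a multiple of $U_b$ or $U_{b/2}$.

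\emph{All the listed limits occur.} For (ii) and (iii), take $G(u)=u^{-b}$, $u\geq1$, in rows (c) and (d). For (i) and (iv) we adapt the construction of Khintchine and Doeblin for domains of partial attraction, see \cite[Section XVII.9]{Fel}.

Let $U$ have drift $d$ and L\'evy measure $\Pi$. Put $\pi_k:=\Pi|_{[1/k,k]}+kd\,\delta_{1/k}$, so that
\[
 \int(1-\ee^{-sw})\,\pi_k(\dd w)\to-\log\EE\ee^{-sU},\qquad s>0.
\]
Starting from $J_0=1$ and $y_0=2$, choose integers $J_k>2^k(1+|\pi_k|)J_{k-1}$, and put $y_k:=k^3J_ky_{k-1}$. Let the $k$th block be the image of $\pi_k/J_k$ under $w\mapsto y_kw$. It is carried by $[y_k/k,ky_k]$. Let the law of $\vartheta$ be the sum of all the blocks, with the remaining mass placed at $2$.

In $J_k\EE(1-\ee^{-s\vartheta/y_k})$, the later blocks contribute at most $2^{-k}$. The earlier blocks and the mass at $2$ contribute at most $s/k^2$. We now make one of two choices.
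\begin{itemize}
\item For (iv), take $\zeta=\vartheta$, $k=n$, $N_n=J_k$ and $A_n^2=\kappa n^2y_k$.
\item For (i), take $\zeta=\sqrt\vartheta$, $N_n=J_k$ and $A_n^2=2\kappa ny_k$, where $k=k_n\to\infty$ so slowly that $ky_k=o(n^2)$.
\end{itemize}
In both cases $W_n\leq\vartheta/y_k$. Uniformly on the $k$th block, $W_n\sim\vartheta/y_k$, and $\zeta/n$ tends to $\infty$ or $0$, respectively. By \eqref{In}, $\Lambda_n$ converges to $U\delta_\infty$ or $U\delta_0$.
\proofend

\medskip
\noindent{\bf Proof of the converse part of Theorem \ref{doa}.}
By Proposition \ref{red}, $\Lambda_n$ converges to the measure $\Lambda$ found for that row in the direct part. Row (f) has already been treated.

For rows (b)--(e), the preceding proof shows that the condition of one of these rows holds, with some parameters. It also shows that $\Lambda$ is a multiple of the corresponding measure. The laws of these measures differ, even up to a constant factor, for different rows or parameters. So the row and its parameters are the given ones.

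In row (a), $M_n\to\delta_{(0,0)}$. Put $x_n:=\min(n,A_n/\sqrt n)$. The argument for \eqref{uinf} applies, so $x_n\to\infty$. Fix $K>0$. On $\{\zeta\leq Kx_n\}$, the point $(\zeta/n,W_n)$ stays in a compact subset of $[0,\infty)^2$. On the complement, either $\zeta/n>\min(K,1)$ or $W_n\geq cK^2$, so the complement contributes $o(1)$ to $M_n$. By \eqref{id}, $nN_nL(Kx_n)/A_n^2\to1$. Therefore
\begin{equation}\label{Lx}
 L(Kx_n)/L(x_n)\to1,\qquad K>0 .
\end{equation}

By \eqref{g}, $W_{n+1}\leq C(A_n/A_{n+1})^2W_n$. Suppose that $A_{n+1}/A_n\to\infty$ along a subsequence. Then for every $\delta>0$, eventually along it,
\[
 |M_{n+1}|\leq(N_{n+1}/N_n)I_n(\delta)\to\delta .
\]
This contradicts $|M_{n+1}|\to1$. Hence $x_{n+1}\leq Cx_n$ for all $n$.

For large $u$, take the largest $n$ with $x_n\leq u$. Then $1\leq L(2u)/L(u)\leq L(2Cx_n)/L(x_n)$, which tends to $1$ by \eqref{Lx}. Since $L$ is monotone, it is slowly varying.
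\proofend

\medskip
\noindent{\bf Proof of Corollary \ref{cor}.}
Here $\kappa=\lambda$ and $G(u)\sim\psi_1u^{-b}/b$ with $b=1+\beta$, so $\rho_n\sim\psi_1r_n/b$. If $\beta>1$, then $L$ is bounded, and if $\beta=1$, then $L(u)\sim2\lambda\psi_1\log u$. This gives (iii).

Let $r_n\to\infty$. For $\beta<0$, row (e) with $u_n=(\psi_1N_n/b)^{1/b}$ gives \eqref{old1}. For $\beta=0$, the sequence $u_n=\psi_1N_n\log r_n$ satisfies \eqref{line}. By convergence of types, \eqref{old2} then holds exactly when $\log r_n\sim\log N_n$, that is, when $\log n/\log N_n\to0$.

If $r_n\not\to\infty$, then $\rho_n$ has a finite limit along a subsequence. The proof of row (b) or (c) applies along it, and the limit is not a random line. By convergence of types, \eqref{old1} and \eqref{old2} fail. In this case $\log n/\log N_n\not\to0$ as well.
\proofend

\medskip
\noindent{\bf Proof of Theorem \ref{rate}.}
Write $N=N_n$, $r=r_n$, $\ell=\ell_n$, $b=1+\beta$, $\omega:=n/A_n$ and $s:=\theta^2/2$. Let $\delta_n$ be the asserted order of $\Delta_n$; it tends to $0$. Let $\varphi_n(\theta)$ and $\ee^{-\Phi(s)}$ be the characteristic functions of $A_n^{-1}S_1^{(N,n)}$ and $Y$. Thus $\Phi(s)=\psi_1\Gamma(-\beta)(\lambda s)^b/b$ in case (i), and $\Phi(s)=s$ in the other two cases.

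In case (iii), $A_n^2\asymp Nn\EE(\zeta\min(n,\zeta))\asymp rn^3$ by Lemma \ref{var}. So in the three cases, respectively,
\begin{equation}\label{eta}
 \eta_n=n\omega^2\asymp r^{-1/b},\qquad\eta_n\asymp(r\log r)^{-1},\qquad\eta_n\asymp r^{-1}.
\end{equation}
We always have $\omega+N^{-1}=O(\delta_n)$. More precisely, $N^{-1}=o(\delta_n)$ in cases (ii) and (iii), and $\omega=o(\delta_n)$ in cases (i) and (ii). For the last claim in case (i), note that $\omega=N^{-1/(2b)}$. This is $o(N^{-1})$ if $b<\frac12$, and it is at most $N^{\beta/b}=n^\beta r^{\beta/b}$ if $b\geq\frac12$.

\emph{Step 1: comparison with a Gaussian mixture.} Let $D_i\in[0,n]$ be as in Appendix \ref{AppA}, with $p=n$. As the innovations are Poisson, the conditional characteristic function of $A_n^{-1}S_1^{(1,n)}$ given $\alpha$ is $\ee^\Psi$, where
\[
 \Psi:=\lambda\sum_{i\leq n}\EE\bigl(\ee^{\ii\theta D_i/A_n}-1-\ii\theta D_i/A_n\,\big|\,\alpha\bigr).
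\]
The conditional variance is $V:=\lambda A_n^{-2}\sum_i\EE(D_i^2\,|\,\alpha)=\lambda\omega^2q(1-\alpha)$, where
\[
 q(x):=\frac1{xn^2}\sum_{k,l=1}^n(1-x)^{|k-l|}.
\]
By Bernoulli's inequality and Lemma \ref{var},
\begin{equation}\label{q}
 0\leq\frac1x-q(x)\leq\min\Bigl(n,\frac1x\Bigr),\qquad q(x)\asymp\min\Bigl(\frac1x,\frac1{nx^2}\Bigr).
\end{equation}
Put $\Theta_n:=N\EE(1-\ee^\Psi)$ and $\Phi_n(s):=N\EE(1-\ee^{-sV})$, so that $\varphi_n=(1-\Theta_n/N)^N$.

For $|\theta|\leq1/\omega$, Taylor's formula gives $\Re\Psi\leq-2sV/3$ and $|\Psi+sV|\leq|\theta|\omega sV/3$. Hence $|\ee^\Psi-\ee^{-sV}|\leq C|\theta|\omega(1-\ee^{-sV})$. Using also the concavity of $\Phi_n$, we obtain
\begin{equation}\label{cmp}
 |\Theta_n-\Phi_n(s)|\leq C|\theta|\omega\Phi_n(s),\qquad|1-\Theta_n/N|\leq\ee^{-2\Phi_n(s)/(3N)},\qquad|\theta|\leq1/\omega .
\end{equation}

\emph{Step 2: a lower bound for $\Phi_n$.} We claim that for large $n$,
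\begin{equation}\label{low}
 \Phi_n(s)\geq cs^{b/2},\qquad1\leq s\leq\omega^{-2}.
\end{equation}
Choose $x_0>0$ such that $\psi\geq\psi_1/2$ on $(1-x_0,1)$. By \eqref{q} and the substitution $1-\alpha=y/n$,
\[
 \Phi_n(s)\geq cr\int_0^{x_0n}\min\Bigl(1,\frac{\eta_ns}y,\frac{\eta_ns}{y^2}\Bigr)y^\beta\,\dd y .
\]
If $\eta_ns\geq1$, integrate over $y\leq\sqrt{\eta_ns}$, noting that $\sqrt{\eta_ns}\leq\sqrt n$. This gives $cr\eta_n^{b/2}s^{b/2}$, and $r\eta_n^{b/2}\to\infty$ by \eqref{eta}.

If $\eta_ns<1$, integrate over $y\leq1$. In the three cases this gives the lower bounds
\[
 cr(\eta_ns)^b\geq cs^b,\qquad cr\eta_ns\Bigl(1+\log\frac1{\eta_ns}\Bigr)\geq\frac{cs}{1+\log s},\qquad cr\eta_ns\geq cs .
\]
For the middle one we used $r\eta_n\asymp1/\log(1/\eta_n)$, and $(1+u-v)(1+v)\geq u$ for $0\leq v\leq u$. This proves \eqref{low}.

\emph{Step 3: the difference $\Phi-\Phi_n$.} Put $\tau:=\lambda\omega^2s$, so that
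\[
 \Phi_n(s)=N\int_0^1(1-\ee^{-\tau q(x)})\psi(1-x)x^\beta\,\dd x .
\]
By \eqref{dini} and $q(x)\leq1/x$, replacing $\psi$ by $\psi_1$ here causes an error of at most $CN\tau$.

In case (i), $\Phi(s)=N\psi_1\int_0^\infty(1-\ee^{-\tau/x})x^\beta\,\dd x$, and the range $x>1$ contributes at most $CN\tau$. Put $d(x):=1/x-q(x)$. Since $N\tau n^{-\beta}=\lambda sr^{\beta/b}$, we get
\[
 \Phi(s)-\Phi_n(s)=\lambda\psi_1sr^{\beta/b}\Bigl(\int_0^n\ee^{-\tau q(y/n)}\,\frac{1-\ee^{-\tau d(y/n)}}{n\tau}\,y^\beta\,\dd y+O(n^\beta)\Bigr).
\]
By \eqref{q}, the integrand is at most $\min(1,1/y)y^\beta$, which is integrable. For bounded $s$ we have $n\tau\to0$, so the integrand tends to $y^{\beta-1}\int_0^1\!\int_0^1(1-\ee^{-y|u-v|})\,\dd u\,\dd v$. Hence, with some $c_1>0$,
\begin{equation}\label{ci}
 |\Phi(s)-\Phi_n(s)|\leq Csr^{\beta/b},\qquad\Phi(s)-\Phi_n(s)=(c_1+o(1))sr^{\beta/b}.
\end{equation}
The first relation holds for all $s>0$, and the second holds locally uniformly in $s$.

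In case (ii), $N\psi_1\tau=s/\ell$. By \eqref{q}, the range $x>1/n$ contributes $O(N\tau)$, and so does replacing $q(x)$ by $1/x$ on $(0,1/n)$. Also
\[
 \int_0^{1/n}(1-\ee^{-\tau/x})\,\dd x=\tau\Bigl(\log^+\frac1{n\tau}+O(1)\Bigr).
\]
So there is a constant $C_0$ such that
\begin{equation}\label{cii}
 \Bigl|\Phi_n(s)-\frac s\ell\log^+\frac{r\ell}s\Bigr|\leq\frac{C_0s}\ell,\qquad s>0 .
\end{equation}
With $k_n:=\log(r\ell)-\ell$, we have $\delta_n\asymp(1+|k_n|)/\ell$. Hence $|\Phi_n(s)-s|\leq C\delta_ns(1+|\log s|)$.

In case (iii), $N\EE V=1$, so
\[
 s-\Phi_n(s)=N\EE(\ee^{-sV}-1+sV)\asymp N\EE\min(sV,s^2V^2).
\]
We have $sV\leq\tau\zeta$ and $G(u)\leq Cu^{-b}$, where $1<b<2$. So this expression is at most $CN\tau^b\asymp s^br^{-\beta}$. For bounded $s$ and large $n$, we have $1/\tau\geq n$, and then $sV\geq c$ on $\{\zeta>1/\tau\}$. Therefore
\begin{equation}\label{ciii}
 0\leq s-\Phi_n(s)\leq Cs^br^{-\beta}\quad(s>0),\qquad s-\Phi_n(s)\geq cr^{-\beta}\quad(1\leq s\leq2).
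\end{equation}

In all three cases we have shown that
\begin{equation}\label{all}
 |\Phi_n(s)-\Phi(s)|\leq C\delta_n(s^{1/2}+s^2),\qquad s>0 .
\end{equation}

\emph{Step 4: the upper bound.} Apply $|x^N-y^N|\leq N|x-y|\max(|x|,|y|)^{N-1}$ to $x=1-\Theta_n/N$ and $y=\ee^{-\Phi/N}$. By \eqref{cmp}, for $|\theta|\leq1/\omega$ and $N\geq2$,
\[
 |\varphi_n-\ee^{-\Phi}|\leq C\bigl(|\theta|\omega\Phi_n+|\Phi_n-\Phi|+\Phi^2/N\bigr)\ee^{-\min(\Phi_n,\Phi)/3}.
\]
By \eqref{low}, the last factor is at most $C\ee^{-c|\theta|^b}$. Together with \eqref{all}, this shows that the integral of $|\varphi_n-\ee^{-\Phi}|/|\theta|$ over $|\theta|\leq1/\omega$ is $O(\delta_n)$.

The variable $Y$ has a bounded density. So, by Esseen's smoothing inequality \cite[Section XVI.3]{Fel}, $\Delta_n$ is at most a constant times the sum of this integral and $\omega$. Hence $\Delta_n=O(\delta_n)$.

\emph{Step 5: the lower bound.} Let $\phi\geq0$ be a non-zero smooth function with compact support, and put $F(x):=\int\ee^{\ii\theta x}\phi(\theta)\,\dd\theta$. Integration by parts gives
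\[
 \Bigl|\int(\varphi_n-\ee^{-\Phi})\phi\,\dd\theta\Bigr|=\bigl|\EE F(A_n^{-1}S_1^{(N,n)})-\EE F(Y)\bigr|\leq\Delta_n\int|F'(x)|\,\dd x .
\]
By \eqref{cmp} and \eqref{all}, locally uniformly in $\theta$,
\[
 \varphi_n-\ee^{-\Phi}=\ee^{-\Phi}\bigl(E_n+o(\delta_n)\bigr),\qquad E_n:=\Phi-\Theta_n-\frac{\Phi^2}{2N}.
\]
So it suffices to prove the following. Every subsequence has a further subsequence along which $\Re(uE_n)\geq c\delta_n$ on some fixed interval of values of $\theta$, for some fixed complex $u$.

In case (i), \eqref{cmp} and \eqref{ci} give $E_n=c_1sr^{\beta/b}-c_2s^{2b}/N+o(\delta_n)$ with $c_2>0$. Along a subsequence, $r^{\beta/b}/\delta_n\to p\in[0,1]$. Then $E_n/\delta_n\to pc_1s-(1-p)c_2s^{2b}$ locally uniformly. If $b\neq\frac12$, this limit is not identically zero. If $b=\frac12$, then $r^{\beta/b}=\sqrt n/N$, so $p=1$ and the same is true.

In case (ii), \eqref{cmp} and \eqref{cii} give
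\[
 E_n=-\frac s\ell(k_n-\log s+R_n)+o(\delta_n),\qquad|R_n|\leq C_0 .
\]
Pass to a subsequence on which $k_n\geq0$ throughout, or $k_n<0$ throughout. Take the interval on which $C_0+1\leq-\log s\leq C_0+2$, or the one on which $C_0+1\leq\log s\leq C_0+2$, respectively. There $k_n-\log s+R_n$ has a constant sign, and its modulus is at least $1+|k_n|$.

In case (iii), let $\theta>0$ and $1\leq s\leq2$. Expanding $\Psi$ to the third order gives
\[
 N\EE\Psi=-s-\frac{\ii\theta^3}6\mu_n+O(\omega^2),\qquad\mu_n:=\frac{\lambda N}{A_n^3}\sum_{i\leq n}\EE(D_i^3).
\]
By \eqref{mom}, $\sum_i\EE(D_i^3\,|\,\alpha)\geq n^4/4$ on $\{\zeta>n\}$ for $n\geq2$. Hence $\mu_n\geq crn^4/A_n^3\geq c(nr)^{-1/2}$.

Next, $\ee^\Psi-1-\Psi$ differs from $\ee^{-sV}-1+sV$ by at most $C\omega\min(V,V^2)$. Also $N\EE\min(V,V^2)=O(r^{-\beta})$ by Step 3. Therefore
\[
 E_n=s-\Phi_n(s)-\frac{\ii\theta^3}6\mu_n+o(\delta_n).
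\]
By \eqref{ciii}, $\Re((1+\ii)E_n)\geq c\delta_n$ for large $n$. This completes the proof.
\proofend

\appendix
\vspace*{5mm}
\noindent{\bf\Large Appendices}

\section{Uniform estimates for stationary INAR(1) processes}\label{AppA}

Fix $\alpha=a\in(0,1)$ and $\zeta=1/(1-a)$. We use the standard representation by cohorts of immigrants, cf.\ \cite[Appendix B]{BNP21}. Let $\vare_i$, $i\in\ZZ$, be independent innovations. Let $T_{i,l}$ be independent lifetimes, independent of the innovations, with $\PP(T_{i,l}>k)=a^k$ for $k\in\ZZ_+$. By the lack of memory of the geometric law,
\begin{equation}\label{cohort}
 X_k=\sum_{i\leq k}\sum_{l=1}^{\vare_i}\bone_{\{T_{i,l}>k-i\}}
\end{equation}
is a version of the stationary process. Its mean is $\lambda\zeta$, its variance is $(\lambda a+\sigma^2)/(1-a^2)$, and its autocorrelation at lag $k$ is $a^k$. Consequently,
\[
 v_k(a):=\Var(X_1+\dots+X_k)=\frac{2\chi(a)\zeta}{1+a}\sum_{i,l=1}^ka^{|i-l|}.
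\]

For $p\in\NN$ and $i\leq p$, let $D_i$ be the number of $k\in\{1,\dots,p\}$ with $i\leq k<i+T_{i,1}$. Expanding the power and summing over $i$ first, we get for $m\in\NN$
\begin{equation}\label{mom}
 \sum_{i\leq p}\EE(D_i^m)=\zeta\sum_{k_1,\dots,k_m=1}^pa^{\max_jk_j-\min_jk_j}\leq m!\,p\zeta\min(p,\zeta)^{m-1}.
\end{equation}

\begin{Lem}\label{var}
If $k_n/n\to t>0$, then $v_{k_n}(a)\sim\chi(a)n^3g_t(\zeta/n)$ uniformly in $a\in(0,1)$. In particular, $v_n(a)\asymp n\zeta\min(n,\zeta)$ uniformly in $a$.
\end{Lem}

\noindent{\bf Proof.}
It is enough to consider sequences $a=a_n$ with $\zeta/n\to z\in[0,\infty]$. If $z>0$, then $a\to1$, and the Riemann sums $n^{-2}\sum_{i,l\leq k_n}a^{|i-l|}$ converge to $\int_0^t\!\int_0^t\ee^{-|u-v|/z}\,\dd u\,\dd v$. This gives the claim.

If $z=0$, use
\[
 \sum_{i,l=1}^ka^{|i-l|}=k(1+a)\zeta-2a\zeta^2(1-a^k).
\]
It gives $v_{k_n}(a)\sim2\chi(a)nt\zeta^2\sim\chi(a)n^3g_t(\zeta/n)$. The last assertion follows from \eqref{g}.
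\proofend

\begin{Lem}\label{clt}
For each $n$, let $X^{(1)},\dots,X^{(N_n)}$ be independent stationary processes with arbitrary deterministic parameters $a_{n,j}\in(0,1)$. Let $p_n\to\infty$, $|\theta_{n,k}|\leq1$ and $s_n^2:=\sum_jv_{p_n}(a_{n,j})$. If the variance of
\[
 s_n^{-1}\sum_{j=1}^{N_n}\sum_{k=1}^{p_n}\theta_{n,k}\bigl(X_k^{(j)}-\EE X_k^{(j)}\bigr)
\]
converges to $v^2$, then this variable converges in distribution to $vZ$.
\end{Lem}

\noindent{\bf Proof.}
Write $p=p_n$. By \eqref{cohort}, the uncentered sum is a sum of independent variables $R_{j,i}$, one for each copy $j$ and each cohort $i\leq p$. The modulus of $R_{j,i}$ is at most a sum of $\vare_i^{(j)}$ copies of the corresponding $D_i$. Split $R_{j,i}=R'_{j,i}+R''_{j,i}$, where $R'_{j,i}:=R_{j,i}\bone_{\{\vare_i^{(j)}\leq K\}}$.

By Lemma \ref{var}, every copy satisfies $\min(p,\zeta)^2\leq Cv_p(a_{n,j})/p\leq Cs_n^2/p$. Hence \eqref{mom} and Lemma \ref{var} give
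\[
 \sum_{j,i}\EE(R''_{j,i})^2\leq C\EE(\vare_1^2\bone_{\{\vare_1>K\}})s_n^2,\qquad\sum_{j,i}\EE|R'_{j,i}|^3\leq CK^3p^{-1/2}s_n^3 .
\]
So for fixed $K$, the centered variables $R'_{j,i}/s_n$ satisfy Lyapunov's condition. The variance of $\sum_{j,i}R''_{j,i}/s_n$ tends to $0$ as $K\to\infty$, uniformly in $n$. The statement follows.
\proofend

\section{Some facts on regular variation}\label{AppB}

\begin{Lem}\label{rv}
Let $\zeta$, $G$ and $L$ be as in Section 1.
\begin{enumerate}
\item[\rm(i)] Let $G\in\RV_{-b}$ with $b>0$. Then $\EE(\zeta^m\bone_{\{\zeta\leq u\}})\sim\frac b{m-b}u^mG(u)$ for $m>b$. If $b>1$, then $\EE(\zeta\bone_{\{\zeta>u\}})\sim\frac b{b-1}uG(u)$.
\item[\rm(ii)] If $L$ is slowly varying, then $u^2G(u)\leq u\EE(\zeta\bone_{\{\zeta>u\}})=o(L(u))$.
\item[\rm(iii)] Let $N_{n+1}/N_n\to1$ and $u_n\to\infty$. Suppose that $N_nG(xu_n)$ converges for a dense set of $x>0$, and that the limit is finite and positive on some interval. Then $G\in\RV_{-b}$ for some $b$, and the limit is $Cx^{-b}$.
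\item[\rm(iv)] Let $c_n>0$, and suppose that $c_n\PP(\zeta/n\in\cdot)$ converges vaguely on $(0,\infty)$ to a non-zero Radon measure $\nu$. Then $\nu(\dd z)=Cz^{-b-1}\dd z$ for some $b\in\RR$ and $C>0$. If $b>0$, then $G\in\RV_{-b}$ and $c_nG(n)\to C/b$.
\end{enumerate}
\end{Lem}

\noindent{\bf Proof.}
Part (i) is Karamata's theorem \cite[Sections 1.5 and 1.6]{BGT}, and part (iii) is \cite[Section VIII.8, Lemma 3]{Fel}.

For (ii), we have
\[
 \frac{u\EE(\zeta\bone_{\{\zeta>u\}})}{L(u)}\leq\frac1{\sigma^2}\sum_{k=0}^\infty2^{-k}\,\frac{L(2^{k+1}u)-L(2^ku)}{L(u)} .
\]
Each term tends to $0$, and Potter's bounds \cite[Theorem 1.5.6]{BGT} allow dominated convergence.

For (iv), put $c(u):=c_{\lfloor u\rfloor}$. Since $u/\lfloor u\rfloor\to1$, we have $c(u)\PP(\zeta/u\in\cdot)\to\nu$ as $u\to\infty$ through the reals. Apply this at $u$ and at $xu$, where $x>0$. As $\nu\neq0$, the ratio $c(xu)/c(u)$ has a limit $k(x)\in(0,\infty)$, and $\nu(B)=k(x)\nu(xB)$ for Borel sets $B$.

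By the characterization theorem \cite[Theorem 1.4.1]{BGT}, $k(x)=x^b$ for some $b\in\RR$. So $z^b\nu(\dd z)$ is invariant under dilations, and hence equals $C\,\dd z/z$. In particular, $\PP(u<\zeta\leq2u)\sim\nu((1,2])/c(u)$. If $b>0$, summing over dyadic intervals and using Potter's bounds gives $c(u)G(u)\to\nu((1,\infty))=C/b$.
\proofend

\end{document}
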